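# A Randomized Continuation Algorithm for Linear Programming in the Arithmetic Time of $n^{1/2-c}$ Linear Solves per Digit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized continuation algorithm is given for the complementarity problem of a linear program with $n$ nonnegative variables. Started near the central path and run in exact real arithmetic, it halves the gap with an expected $O(n^{1/2-c})$ linear systems of the usual Newton type and $O(n^{3/2-c})$ other operations, where $c>0$ is a small absolute constant. If one system costs $\mathcal T\ge n$ operations, the running time per digit thus drops from $O(\sqrt n\,\mathcal T)$ to $O(n^{1/2-c}\mathcal T)$. The predictor extrapolates from a sparse model of a projection matrix, which it corrects by secant updates. The bounds extend to linear complementarity problems with positive semidefinite matrices, when a factor of the symmetric part is given and the systems are those of the equivalent quadratic program.

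## 1. INTRODUCTION

Given an $n\times n$ matrix $M$ and $q\in R^n$, the linear complementarity problem (LCP) asks for vectors with

$$y=Mx+q,\qquad (x,y)\ge 0,\qquad x^Ty=0. \tag{1}$$

The case of positive semidefinite $M$ contains linear and convex quadratic programming.

Path-following methods [12, 17] halve $x^Ty$ by solving $O(\sqrt n)$ linear systems, with $O(n)$ further operations for each. Ding and Li [7] improved the constant with a tangent predictor. Ding [6] used a secant predictor, which needs no system of its own, and obtained a factor of about $1-4/(7\sqrt n)$ for every two systems. He suggested that more frequent extrapolation, or extrapolation of higher order, should gain more. This raises the question whether a cheap predictor, built from systems already solved, can change the exponent $1/2$.

Power series predictors [15] leave the exponent unchanged, and there are examples on which staying close to the central path takes nearly $\sqrt n$ steps [5, 16]. Lee and Sidford [13] replace $n$ by the rank of the constraints, up to logarithms, which does not help when the rank is proportional to $n$. Smaller exponents are known for special structures such as flows [14] and M-matrices [18]. The fastest methods for dense problems [3, 9] form an explicit inverse, at a cost of at least $n^2$ even when one system can be solved much faster.

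We lower the exponent for every linear program, with all the work counted. The algorithm takes long steps in which about $K$ coordinates behave nonlinearly, where $K$ is a small power of $n$. A random sketch reveals the large entries of the current projection matrix, and the predictor extrapolates with them. The sketch goes out of date as the scaling changes, and we cannot afford to renew it. Instead we detect the coordinates on which it is unreliable and determine which variable of each of these complementary pairs can be large. Finally, although the relevant coordinates are not known in advance, all decisions of the predictor can be made in dimension $K^{O(1)}$. Its cost is therefore nearly linear in $n$ per system.

Several ingredients come from earlier work. The $\ell_1$ stability of central points and their hyperbolic parametrization are classical, and also underlie [9]. Karmarkar, O'Carroll, and Sidford [10, 11] charge unproductive steps to the Frobenius error of a matrix model, in their work on matrix games. We use this idea with Broyden's update [1]. We also use target following [8], sketches for large entries [2, 4], the Rademacher–Menshov chaining argument, and the determinant potential familiar from online regression.

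Section 2 describes the algorithm, and Section 3 proves its convergence. Section 4 counts the operations and gives the main theorems. Section 5 has some closing remarks.

## 2. THE ALGORITHM

Let $L$ be a subspace of $R^n$. We write the optimality conditions of a linear program as

$$x\in x^0+L,\qquad y\in y^0+L^\perp,\qquad (x,y)\ge0,\qquad x^Ty=0, \tag{2}$$

and return to (1) in Theorem 4.2. A *solve* is the orthogonal projection of one vector onto $DL$, for a positive diagonal matrix $D$. This is the linear system of a Newton step, and it is our only access to $L$.

Products and scalar functions of vectors are taken componentwise. We write $e$ for the vector of ones, $e_j$ for the unit vectors, and $v=v_+-v_-$ for the decomposition into nonnegative parts. The norm $\|\cdot\|$ is Euclidean or spectral, and a vector is $O(t)$ if its norm is. Let $\mathcal S(\mu)$ be the set of positive pairs that satisfy the linear constraints of (2) and $\|xy-\mu e\|\le\mu/4$. We make the following assumptions:

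(i) A number $\mu$ and a point of $\mathcal S(\mu)$ are known.

(ii) Arithmetic is exact. Comparisons, integer parts, square roots, $\exp$, $\log$, and uniform or Gaussian random numbers each cost one operation.

For a small absolute constant $c_0$, to be chosen in Section 4, put

$$\theta=\lfloor n^{c_0}\rfloor,\qquad P=\theta^{400},\qquad K=P^{50},\qquad a=\sqrt K/P=P^{24}.$$

We may assume that $n$ is large, since otherwise the classical method applies. The sign $\lesssim$ hides a fixed power of $\log n$. The letter $C$ denotes sufficiently large absolute constants.

Let $\kappa(t)=\sqrt{1+t^2}-1$. For $b>0$ define $\psi_b$ and $\chi_b$ by $\psi_b(0)=\psi_b'(0)=0$ and

$$\psi_b''(t)=\frac1{\min\{\max\{|t|,b\},K\}},\qquad \chi_b(t)=\operatorname{sgn}(t)\big(\sqrt{b+|t|}-\sqrt b\big).$$

We abbreviate $\chi_1$ to $\chi$. With $\delta=1/(100\log n)$, put

$$f(t)=t+(\kappa(t)-\delta^2)_++\delta\psi_1'(t).$$

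Starting from $(x,y)\in\mathcal S(\mu)$, the algorithm is as follows.

*Step 1:* Let $\mu^+=(1-\sqrt{K/(16n)})\mu$ and $d=\sqrt{x/y}$.

*Step 2:* Perform $\lceil\log_2(100K)\rceil$ *rounds*. In each round, pass to the variables $x/(d\sqrt{\mu^+})-e$ and $dy/\sqrt{\mu^+}-e$, follow the homotopy (3) below to $\alpha=1$, and multiply $d$ by $\exp(\operatorname{arsinh}z(1))$.

*Step 3:* With one solve, find the pair that satisfies the linear constraints and whose new variables, for the final $d$, add up to zero. If it lies in $\mathcal S(\mu^+)$, accept it and set $\mu=\mu^+$.

*Step 4:* Return to Step 1 unless $x^Ty<\epsilon$.

Within a round we write $L$ for the rescaled subspace, and $\bar x+L$, $\bar y+L^\perp$ for the two affine spaces in the new variables. The homotopy is

$$f(z)\in\alpha\bar x+L,\qquad f(-z)\in\alpha\bar y+L^\perp,\qquad 0\le\alpha\le1. \tag{3}$$

Define $\omega$ by $\omega(0)=0$ and $\omega'(f(t))=-f(-t)$. It is strongly convex, has a Lipschitz derivative, and equals $x^2/2$ for $|x|\le f(\delta)$. The system (3) says that $f(z)$ minimizes $\sum\omega(x_j)+\alpha\bar y^Tx$ on $\alpha\bar x+L$. So it has a unique solution $z(\alpha)$, which is Lipschitz in $\alpha$. The functions $f^{-1}$ and $\omega$ are evaluated by bisection to accuracy $n^{-100}$, far below every tolerance that we use.

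We let $\alpha=\exp(-i/P)$ for $i=\lceil30P\log n\rceil,\dots,0$, starting from $z=0$. Each continuation step is made by Procedure A below, which uses two tools.

The first tool is a *sketch* of the projector $A_0$ onto $L^\perp$. It consists of the products of $A_0$ with $a\theta^{197}$ random vectors. Put $\lambda=\theta^{-70}a^{-1/2}$, and let $v,v'$ be fixed vectors of norm at most $3\theta^{14}$ with $K^{O(1)}$ nonzero entries. In $K^{O(1)}$ operations, and with probability at least $1-n^{-20}$, the sketch gives

* an estimate of $v^TA_0v'$ with error at most $\lambda/3$;
* a *list* of $K^{O(1)}$ indices that contains every $j$ with $|(A_0v)_j|>\lambda$.

This is standard [2, 4]. The relative accuracy needed is $\rho=\lambda\theta^{-28}/27$, and $a\theta^{197}$ exceeds $\rho^{-2}$ by more than any power of $\log n$. For the estimate, average $(v^TA_0g)(g^Tv')$ over Gaussian vectors $g$. For the list, hash the coordinates with random signs into $O(\rho^{-2}\log n)$ buckets, split each bucket by each binary digit of the index, read off the digits of the dominant entry, and repeat $O(\log n)$ times.

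The second tool is a *sign test* for an index set $I$, relative to a vector $\hat z$. Let $\xi^0=e+\hat z_+$ and $\eta^0=e+\hat z_-$. Use Newton's method to find positive $\xi\in\xi^0+L$ and $\eta\in\eta^0+L^\perp$ with

$$\xi\eta=\xi^0\eta^0+P^{16}\sum_{j\in I}e_j, \tag{4}$$

up to an error of norm $1/n$. An index $j\in I$ is declared *positive* if $\xi_j\ge\eta_j$, and *negative* otherwise.

**Procedure A.** The input is $z^0=z(\alpha\exp(-1/P))$ to within $n^{-10}$. The output is $z^*=z(\alpha)$ to the same accuracy.

*Step A1:* Put $\hat z=\operatorname{sgn}(z^0)\lfloor|z^0|-\zeta e\rfloor_+$, where $\zeta\in[0,1]$ is drawn uniformly once per round. Apply the sign test to $B=\{j:|\hat z_j|>a\theta^{-109}\}$. Let $D_B$ be diagonal, with entries $P$ at the positive indices of $B$, $1/P$ at the negative ones, and $1$ elsewhere. Let $A$ be the projector onto $(D_B^{-1}L)^\perp$.

*Step A2:* Set $H=Z=\emptyset$ and $\gamma=\theta^{-28}$. Produce $J=\theta^{29}$ *generations* as follows.

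(a) Let $U$ be the complement of $H\cup Z$. For $X\in R^{H\times U}$, write

$$\Lambda v=v+Xv\in R^n\quad(v\in R^U),\qquad Y=[I_H,\,-X],\qquad \Gamma_0=(A_0\Lambda)_H+\gamma X,$$

where the subscript $H$ selects rows. Estimate all $\|(A_0e_j)_H\|$ within a factor 2, using $O(\log n)$ fresh Gaussian vectors. Call $j\in U$ *near* if its estimate exceeds $\theta^{-60}$. Set $X=0$.

(b) Repeat the following pass. From a sketch, estimate the near columns of $Y^T\Gamma_0$. Let $V$ retain the estimates of modulus above $2\lambda/3$ and be zero elsewhere. Stop if $\|V\|_F^2\le\theta^{-90}n_1/2$, where $n_1=P^{26}\theta^{260}$. Otherwise replace $X$ by $X-\gamma YV/20$. Then, while $\|X\|>2\theta^{14}$, find a unit vector $v$ on the near indices with $\|Xv\|\ge\theta^{14}$, and replace $X$ by $X(I-vv^T)$.

(c) Use the last sketch to define a *model* $\hat T$ of $\Lambda^TA_0$. Its $(j,i)$ entry is the estimate of $e_i^TA_0\Lambda e_j$, provided that $i$ is in the list of $\Lambda e_j$ and that $j$ is either near or in the list of $e_i$. All other entries are zero. Rows and columns are generated only on demand.

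(d) Estimate all $\|(A-A_0)\Lambda e_j\|$ within a factor 2, as in (a). Let $F$ consist of the $j\in U$ for which this estimate exceeds $\theta^{-60}$ or $\|Ve_j\|>\theta^{-45}$. Remove $F$ from $U$, and delete the corresponding columns of $X$ and rows of $\hat T$. Store $(H,Z,F,U,X,\hat T)$ as the generation. Then apply the sign test to $F$, adding its positive indices to $H$ and its negative ones to $Z$.

*Step A3:* Let $\mathcal H$ and $\mathcal Z$ be the sets of all indices declared positive and negative, respectively, in A1 and A2. Let $z$ be the input and $\sigma=a\log^Cn$. Repeat the following until $\sigma\le n^{-11}$.

(a) Change $z$ by projecting $\chi(z)$ onto the convex set

$$\mathcal W=\{\varphi:\ \|(\varphi_-)_{\mathcal H}\|^2\le K/P^6,\ \|(\varphi_+)_{\mathcal Z}\|^2\le K/P^6\}.$$

(b) Let $\beta_\omega(s,t)=\omega(s)-\omega(t)-\omega'(t)(s-t)$, and put

$$u^0=AD_B^{-1}(\alpha\bar x-f(z))/\sigma,\qquad g=(I-A)D_B(\alpha\bar y-f(-z))/\sigma,$$

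$$G(u)=g^Tu+\sigma^{-2}\sum_j\beta_\omega\big(f(z_j)+\sigma(D_Bu)_j,\ f(z_j)\big).$$

(c) Bisect on a level $\ell\in[-K^5,K^5]$ to accuracy $1/\theta$. A level is accepted if Procedure B succeeds for one of $\lceil20\log_2n\rceil$ randomly chosen generations. Let $\bar u$ be its output at the lowest accepted level. Replace $z$ by $f^{-1}(f(z)+\sigma D_B\bar u)$, and halve $\sigma$.

**Procedure B.** The input is a generation and a level $\ell$. Let $T=\Lambda^TA$. Let $D$ be diagonal, with entries $\theta^{-14}$ on $H$ and $1$ elsewhere. Let $Ru$ be the projection of $Du$ onto $(D\ker A)^\perp$. Put $b=\theta^{-51}$, and let $m_j=\theta^{29}$ on $Z\cup F$ and $m_j=1$ elsewhere.

We maintain a convex function $\Phi$, initially

$$\Phi(u)=\sum_j\psi_b(m_ju_j)+K^{10}(G(u)-\ell)_+.$$

To *impose* a vector $h$ in the range of $A$ is to add $K^{10}|h^T(u-u^0)|$ to $\Phi$. We begin by imposing $R^TD^{-1}g$. We also maintain index sets $S,E_1,E_2$, initially empty.

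A *secant update* along a nonzero vector $p$ replaces $\hat T$ by $\hat T+(T-\hat T)pp^T/\|p\|^2$. To *correct by* $p$, we add to $S$ every $j$ with $|p_j|>b$, and then update along the restriction $\tilde p$ of $p$ to $S\setminus E_2$, if it is nonzero.

*Step B1:* Find $w$ with $\phi:=\Phi(w)\le\min\Phi+1$. If $\phi>a\log^Cn$, report failure. Add to $S$, $E_1$, $E_2$ the indices for which $m_j|w_j|$ exceeds $b$, $\theta$, $\theta^7$, respectively. For each new $j\in E_1$, impose $Ae_j$. For each new $j\in E_2$, impose $R^TRe_j$ and update along $e_j$.

*Step B2 (prediction):* Let $\mathcal V=\{v\in R^U:\|v\|\le1,\ \|v_{U\setminus S}\|_1\le\theta^{27}\}$. Find a saddle point $(u,p;v)$, with gap at most 1, of

$$\mathcal L(u,p;v)=\Phi(u)+\theta^{51}\|u-w-p\|^2+\|p_{S^c}\|_1+\theta^{11}v^T\big(T(w-u^0)+\hat Tp\big),$$

minimizing over $u,p\in R^n$ and maximizing over $v\in\mathcal V$. If $\max_{\mathcal V}\mathcal L(u,p;\cdot)\le\phi+C\theta$, call $(u,p)$ a *candidate* and go to B4.

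*Step B3:* Impose $T^Tv$, and find $w^+$ with $\Phi(w^+)\le\min\Phi+1$. If $\Phi(w^+)\le\phi+\theta$, correct by the vector obtained from $w^+-w$ by deleting its entries of modulus at most $b$ outside $S$. Go to B1.

*Step B4:* If this is the second candidate since B1, go to B5. Otherwise compute $r=R(u-u^0)$ and impose $R^Tr$. If $\|r\|>\theta^{-2}$, go to B2. If not, *record* $u$ and $r$, and impose $R^Te_j$ for each $j$ at which the sum of the recorded residuals first exceeds $\theta^{-2}$ in modulus. Once $a/\theta$ points have been recorded, return their average. Until then, go to B1.

*Step B5:* Let $(u,p)$ and $(u',p')$ be the two candidates. Correct by $p'-p$, and let $x$ be the restriction to $U$ of the update direction. Extend an orthonormal basis of the earlier vectors $x$ to include this one. Impose $R^TR\hat x$ for the new basis vector $\hat x$, if there is one. Go to B1.

REMARK 1. Within a round, one independent sketch is drawn for each pair consisting of a generation number and a pass number. The same sketches serve in all continuation steps of that round. This reuse is essential to the cost bound.

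REMARK 2. Only the points accepted in Step 3 need be feasible or near the central path. The lower bounds of [5, 16] therefore do not apply.

## 3. CONVERGENCE ANALYSIS

We first show that $\chi_b$ supplies the appropriate distance.

LEMMA 3.1. *The Bregman divergence of $\psi_b$ between $t$ and $t'$ is at least $(\chi_b(t)-\chi_b(t'))^2/C$. Also,*

$$\beta_\omega(f(t),f(t'))\ge\delta(\chi(t)-\chi(t'))^2/C.$$

*Proof.* Each divergence is the integral of a product $g_1(s)g_2(s')$ over a triangle with $s,s'$ between $t$ and $t'$. In the first case $g_1=1$ and $g_2=\psi_b''$. In the second, $g_1(s)=f'(s)$, $g_2(s)=f'(-s)$, and $b=1$. The product $g_1(s)g_2(s)$ is at least $1/(b+|s|)$ in the first case and $\delta/(b+|s|)$ in the second.

Put $M_0=b+\max\{|t|,|t'|\}$. Restrict both variables to the subinterval of length $l=\min\{|t-t'|,M_0/2\}$ at the endpoint of larger modulus. There $g_1$ and $g_2$ vary by bounded factors, so the integral is at least $l^2/(CM_0)$, or $\delta l^2/(CM_0)$. Finally, $|\chi_b(t)-\chi_b(t')|=O(l/\sqrt{M_0})$. ∎

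In the variables of a round, the central point for $\mu^+$ has the form

$$x^c=z^c+\kappa(z^c),\qquad y^c=-z^c+\kappa(z^c).$$

We measure the error in $d$ by $\Theta=2\sum_j\kappa(z^c_j)=-(x^c)^Ty^c$.

PROPOSITION 3.1. *Suppose that $\Theta\le K$. Then:*

(i) $\sum_j\kappa(z_j(\alpha))\lesssim\alpha K$.

(ii) *Multiplying $d$ by $\exp(\operatorname{arsinh}z(1))$ reduces the error to at most $\Theta/4$.*

(iii) *In each continuation step, $\|\chi(z^*)-\chi(z^0)\|\lesssim a$.*

*Proof.* Write $z=z(\alpha)=\sinh s$, $z^c=\sinh s^c$, $x=f(z)$, and $y=f(-z)$. In each coordinate,

$$\big((\kappa(z)-\delta^2)_+-\kappa(z^c)\big)^2\le(\kappa(z)-\kappa(z^c))^2+2\delta^2\kappa(z^c).$$

Together with the convexity of $\psi_1$, this gives

$$-(x-x^c)(y-y^c)\ge2(\cosh(s-s^c)-1)+2\delta(\psi_1(z)-\psi_1(z^c))-2\delta^2\kappa(z^c).$$

The case $z^c=0$ shows that $-xy\ge2\delta\psi_1(z)$. Since $x-\alpha x^c$ and $y-\alpha y^c$ are orthogonal,

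$$-\alpha(x-x^c)^T(y-y^c)-(1-\alpha)x^Ty=\alpha(1-\alpha)\Theta.$$

We have $\kappa\le\psi_1$ everywhere, and $\psi_1\le\sqrt2(1+\log K)\kappa$ on $[-K,K]$. It follows that

$$2\alpha\sum_j(\cosh(s_j-s_j^c)-1)+2\delta\sum_j\kappa(z_j)\le\alpha\Theta/4+\alpha(1-\alpha)\Theta.$$

This proves (i), and at $\alpha=1$ it proves (ii).

Let a dot denote differentiation in $\log\alpha$, which is possible almost everywhere. Then $\dot x-x\in L$ and $\dot y-y\in L^\perp$. Hence $\dot z-x/f'(z)$ and $\dot z+y/f'(-z)$ are orthogonal for the weights $f'(z_j)f'(-z_j)$. In this weighted norm,

$$\|\dot z\|\le\|x/f'(z)\|+\|y/f'(-z)\|.$$

For $|z_j|\lesssim K$, the weight equals $1/(1+|z_j|)$ up to logarithmic factors, and both quotients are $\lesssim|z_j|$ in modulus. By (i), the speed of $\chi(z)$ is $\lesssim\sqrt K$. Integrating over a length $1/P$ gives (iii). ∎

LEMMA 3.2. *Suppose that the sets tested in Procedure A have total size at most $P^{27}$. Then the sign tests use $O(a/\theta)$ solves, and $\chi(z^*)\in\mathcal W$.*

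*Proof.* Move a vector $v\ge e$ along the segment from $\sqrt{\xi^0\eta^0}$ to the square root of the right side of (4), in steps of length at most $1/10$. After each move, take one Newton step toward $\xi\eta=v^2$. The two scaled Newton directions are orthogonal, so the new error is at most half the square of $\|(\xi\eta-v^2)/\sqrt{\xi\eta}\|$, as in [6, Lemma 3.1]. If $\|\xi\eta-v^2\|\le1/4$ before the move, the scaled norm after it is below $0.54$. Thus positivity and the bound $1/4$ are preserved. Quadratic convergence finishes the test. The $J+1$ tests take $O(JP^{8}P^{27/2})=O(a/\theta)$ solves.

Call a vector *moderate* if it is the sum of a vector of $\ell_1$ norm $\lesssim K$ and one of squared norm $\lesssim K$. Call it *tame* if, in addition, its entries are $\lesssim1$ in modulus. The inner product of a moderate vector and a tame vector is $\lesssim K$ in modulus.

Put $t=\xi/\xi^0$. The identity $(\xi-\xi^0)^T(\eta-\eta^0)=0$ and (4) give

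$$\sum_{j\notin I}\xi_j^0\eta_j^0(t_j+1/t_j-2)+\sum_{j\in I}(\xi_j\eta_j^0+\xi_j^0\eta_j)\lesssim K.$$

Since $\|\hat z\|_1\lesssim K$, the vector $\xi-\xi^0$ is moderate and $\xi^T\hat z_-\lesssim K$.

Round $z^*$ to $\tilde z$ as in A1. Then $f(\pm z^0)-2\hat z_\pm$ and $f(\pm z^*)-2\tilde z_\pm$ are tame. With $\varrho=\exp(1/P)$, we have

$$f(z^*)-\varrho f(z^0)\in L,\qquad f(-z^*)-\varrho f(-z^0)\in L^\perp.$$

Because $f(t)f(-t)\le0$, their orthogonality implies

$$f(z^0)^Tf(-z^*)+f(z^*)^Tf(-z^0)\le0,$$

and hence $\hat z_+^T\tilde z_-\lesssim K$. The second of the two vectors is also orthogonal to $\xi-\xi^0$, which gives $(\xi-\xi^0)^T\tilde z_-\lesssim K$. Therefore $\xi^T\tilde z_-\lesssim K$. By symmetry, $\eta^T\tilde z_+\lesssim K$.

At a positive index $\xi_j\ge P^8$, and at a negative one $\eta_j\ge P^8$. Summing over the tests, and using $\chi(z_j^*)_\pm^2\le(\tilde z_j)_\pm+2$, proves the claim. ∎

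Consider now a pass of A3. For the $z$ obtained in A3(a), put

$$u^*=D_B^{-1}(f(z^*)-f(z))/\sigma,\qquad \nu^*=D_B(f(-z^*)-f(-z))/\sigma.$$

Then

$$A(u^*-u^0)=0,\qquad \nabla G(u^*)=g-\nu^*=-A\nu^*. \tag{5}$$

LEMMA 3.3. *Suppose that the hypothesis of Lemma 3.2 holds and $\|\chi(z)-\chi(z^*)\|\le\sigma$. Then each of $u^*$ and $\nu^*$ is the sum of a vector of squared norm $\lesssim a\theta^{-109}$ and a vector of $\ell_1$ norm $\lesssim a$. Moreover, $\|u^*_{\mathcal Z}\|_1\lesssim a/P$ and $\|\nu^*_{\mathcal H}\|_1\lesssim a/P$.*

*Proof.* Comparison of derivatives gives

$$|f(z_j^*)-f(z_j)|\lesssim|\chi(z_j^*)-\chi(z_j)|\,\big(1+\chi(z_j^*)_++\chi(z_j)_+\big).$$

Both $\chi(z)$ and $\chi(z^*)$ are within distance $\lesssim a$ of $\chi(z^0)$, whose entries outside $B$ have squares $O(a\theta^{-109})$. The Cauchy–Schwarz inequality yields the decomposition outside $B$.

It also shows that $(f(z^*)-f(z))/\sigma$ has $\ell_1$ norm $\lesssim\sqrt K=Pa$ on $B$, and $\lesssim\sqrt K/P^3$ on $\mathcal Z$. The matrix $D_B^{-1}$ divides by $P$ at the positive indices of $B$, and multiplies by at most $P$ on $\mathcal Z$. This proves the claims for $u^*$. Those for $\nu^*$ are symmetric. ∎

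Put $s_0=a\theta^{52}$, so that $\lambda\sqrt{s_0}=\theta^{-44}$. Call a matrix *thin* if each row, restricted to any $s_0$ columns, has norm at most $2\theta^{-44}$. A block of a thin matrix with at most $s_0$ rows and $s_0$ columns has squared Frobenius norm at most $4a\theta^{-36}$.

For a generation, put $N=((A\Lambda)_H+\gamma X)^TY$. Direct expansion gives, for $x\in R^U$ and $h\in R^H$,

$$T(x+h)=(\Lambda^TA\Lambda+\gamma X^TX)x+N\binom hx-\gamma X^Th. \tag{6}$$

PROPOSITION 3.2. *Suppose that $\Theta\le K$ and that $\hat z$ is independent of the sketches. With probability at least $1-n^{-8}$, the following hold in every generation.*

(i) *There are $O(\theta^{147})$ passes, and $|F|\le n_1$.*

(ii) *The entries of $\hat T-\Lambda^TA_0$ have modulus at most $\lambda$.*

(iii) *The matrices $T-\hat T$ and $N$ are thin.*

*In particular, the hypothesis of Lemma 3.2 holds.*

*Proof.* Each pass applies its sketch to vectors determined by $\hat z$, by other sketches, and by fresh random numbers. By a union bound, we may suppose that all estimates and lists are correct. This gives (ii).

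By induction, $|H|\le Jn_1$. Consider

$$\mathcal J(X)=\tfrac12\operatorname{tr}(\Lambda^TA_0\Lambda+\gamma X^TX),$$

whose gradient is $\Gamma_0$. The difference $\mathcal J(0)-\min\mathcal J$ is half the trace of

$$(A_0)_{UH}\big((A_0)_{HH}+\gamma I\big)^{-1}(A_0)_{HU}.$$

This matrix lies between $0$ and $I$ and has rank at most $|H|$. So $\mathcal J$ can decrease by at most $|H|/2$.

The choice of $V$ gives $\langle Y^T\Gamma_0,V\rangle\ge\|V\|_F^2/2$. Since $\|Y\|^2\le5/\gamma$ and the Hessian of $\mathcal J$ is at most $2I$, the step in A2(b) decreases $\mathcal J$ by at least $\gamma\|V\|_F^2/80$. Removing a direction $v$ does not increase $\mathcal J$. Indeed, in an orthonormal basis containing $v$, only the term of $v$ changes, and it changes from at least $\gamma\|Xv\|^2/2\ge1/2$ to at most $1/2$. There are therefore $O(J\theta^{28}\theta^{90})$ passes.

Both $L$ and $D_B^{-1}L$ contain $\{x\in L:x_B=0\}$ with codimension at most $|B|$. Hence

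$$\|A-A_0\|_F^2\le2|B|\lesssim P^{26}\theta^{109}.$$

The first test in A2(d) thus selects $O(|B|\theta^{148})\le n_1/2$ indices. By the stopping rule, the second selects at most $n_1/2$. This proves (i).

Let $j$ remain in $U$. Then $\|(A-A_0)\Lambda e_j\|\le2\theta^{-60}$, which with (ii) shows that $T-\hat T$ is thin. The $j$th row of $N$ differs from $(Y^T\Gamma_0e_j)^T$ by $O(\theta^{-46})$. If $j$ is near, then $Y^T\Gamma_0e_j$ is entrywise within $\lambda$ of $Ve_j$, and $\|Ve_j\|\le\theta^{-45}$. If $j$ is not near, then $Xe_j=0$ and $Y^T\Gamma_0e_j=O(\theta^{-46})$. So $N$ is thin. ∎

The next result is the main estimate.

PROPOSITION 3.3. *For a generation satisfying Proposition 3.2, Procedure B ends after $\lesssim a/\theta$ visits to B1, and makes $\lesssim a/\theta$ impositions and updates. If it returns $\bar u$, then $G(\bar u)\le\ell+1/\theta$, and $\bar r=R(\bar u-u^0)$ satisfies*

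$$\|\bar r\|=O(\theta^{-3/2}a^{-1/2}),\qquad\|\bar r\|_\infty\le3/(a\theta),\qquad|g^TD^{-1}\bar r|\le1/\theta. \tag{7}$$

*Proof.* It suffices to bound the number of iterations among the first $a/\sqrt\theta$. At every $w$ that passes the test in B1, every candidate, and every $w^+$ used for a correction, we have $\Phi\lesssim a$. Thus each equation imposed earlier holds there to within $K^{-9}$.

*The index sets.* Let $\bar w_t$ and $\phi_t$ be the exact minimizer and minimum of $\Phi$ at the $t$th visit to B1, with $\bar w_0=0$ and $\phi_0=0$. Since $\Phi$ only increases, Lemma 3.1 gives

$$\|\chi_b(m\bar w_{t'})-\chi_b(m\bar w_t)\|^2\le C(\phi_{t'}-\phi_t)\qquad(t<t').$$

Every initial segment of the iterations is a union of $O(\log n)$ dyadic intervals. Over the dyadic intervals of one length, the right sides add up to $\lesssim a$. By the Cauchy–Schwarz inequality,

$$\sum_j\max_t\chi_b(m_j\bar w_{t,j})^2\lesssim a.$$

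The same holds for the approximate minimizers, since each adds $O(1)$ to the sum. Consequently $|E_1|\lesssim a/\theta$ and $|E_2|\lesssim a/\theta^7$, and B1 puts $\lesssim a/b$ indices into $S$.

Suppose that $\Phi(u)\le\phi+O(\theta)$. Then $\varepsilon=|\chi_b(mu)-\chi_b(mw)|$ has $\|\varepsilon\|^2=O(\theta)$, and

$$m_j|u_j-w_j|\le2\varepsilon_j\big(\sqrt{b+m_j|w_j|}+\varepsilon_j\big).$$

It follows that

$$\|(u-w)_{E_1^c}\|=O(\theta),\qquad\|(m(u-w))_{E_2^c}\|=O(\theta^4). \tag{8}$$

Outside $S$, the entries of $u-w$ of modulus above $b$ have $\ell_1$ norm $O(\theta)$. The other entries outside $S$ have norm $O(\sqrt{b\theta})=O(\theta^{-25})$.

For a candidate, $\Phi(u)\ge\phi-1$, and the other three terms of $\max_{\mathcal V}\mathcal L$ are nonnegative. Hence $\Phi(u)\le\phi+C\theta$ and

$$u-w-p=O(\theta^{-25}),\qquad\|p_{S^c}\|_1=O(\theta),\qquad\max_{v\in\mathcal V}v^T\big(T(w-u^0)+\hat Tp\big)=O(\theta^{-10}). \tag{9}$$

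Each correction therefore adds $O(\theta^{52})$ indices to $S$, and has $\tilde p=O(\theta^4)$. The final set, which we call $S^\infty$, has at most $s_0$ elements.

*Large corrections.* Let $\mathcal E=T-\hat T$. Each update multiplies $\mathcal E$ on the right by an orthogonal projection that changes only coordinates in $S$. The columns of $\mathcal E$ indexed by $E_2$ are zero.

Call a correction *large* if $\|(\mathcal E\tilde p)_{S\cap U}\|\ge\theta^{-10}/4$ just before the update. Such a correction lowers the squared Frobenius norm of the block $(S^\infty\cap U)\times S^\infty$ by at least $\theta^{-28}/C$, and no update raises it. By thinness, there are $O(a\theta^{-8})$ large corrections.

*Step B3.* If $\Phi(w^+)>\phi+\theta$, the minimum of $\Phi$ has risen by at least $\theta-1$. This happens $\lesssim a/\theta$ times.

Otherwise let $p$ be the vector by which we correct. We have $\mathcal L(w^+,p;v)\ge\phi+C\theta-1$. The first three terms total at most $\phi+O(\theta)$, with a constant independent of the one in B2. So

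$$v^T\big(T(w-u^0)+\hat Tp\big)\ge\theta^{-10}.$$

On the other hand, $|v^TT(w^+-u^0)|\le K^{-9}$ and $T(w^+-w-p)=O(\theta^{-11})$. Thus $|v^T\mathcal E\tilde p|\ge\theta^{-10}/2$.

The vector $\mathcal E\tilde p$ is the initial, thin matrix $\mathcal E$ applied to a vector $O(\theta^4)$ supported on $S$. Its entries are therefore $O(\theta^{-40})$. By the definition of $\mathcal V$, the coordinates outside $S$ contribute only $O(\theta^{-13})$ to $v^T\mathcal E\tilde p$. Hence the correction is large.

*Step B5.* Number by $t=1,\dots,k$ the visits to B5 whose corrections are not large. For one of them, put $\Delta=u'-u$ and split

$$p'-p=p_E+\tilde p+p_o,$$

where $p_E$ is supported on $E_2$ and $p_o$ lies outside the enlarged $S$. Then $\|p_o\|_1=O(\theta)$ and $\|p_o\|_\infty\le b$, so $p_o=O(\theta^{-25})$. Let $x_t$ and $h$ be the restrictions of $\tilde p$ to $U$ and $H$. By (8), (9), and the choice of the weights $m_j$,

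$$\Delta=p_E+x_t+h+O(\theta^{-25}). \tag{10}$$

Let $\Sigma=\Lambda^TA\Lambda+\gamma X^TX+\theta^{-14}I$. For $x\in R^U$, the vector $A\Lambda x-Xx$ is congruent to $x$ modulo $\ker A$. Therefore

$$\|Rx\|\le\|D(A\Lambda x-Xx)\|\le(2x^T\Sigma x)^{1/2}. \tag{11}$$

Let $\hat r=r/\|r\|$, where $r$ is the residual of the first candidate. The equation imposed in B4 gives $|\hat r^TR\Delta|\ge\theta^{-2}-K^{-8}$. Also, $Rh=O(\theta^{-10})$. The equations imposed in B1 and B5 show that $\hat r^TR$ is at most $K^{-6}$ in modulus at $p_E$, and at every vector of norm at most $K$ in the span of the earlier $x_i$. Thus $|\hat r^TRx_t|\ge\theta^{-2}/2$, and this remains true after $x_t$ is $\Sigma$-orthogonalized against the earlier $x_i$.

By (11), the Gram–Schmidt process gives $\Sigma$-orthonormal vectors $q_1,\dots,q_k$ with

$$q_t^T\Sigma x_t\ge\theta^{-2}/3,\qquad q_i^T\Sigma x_t=0\quad(i>t),\qquad\sum_iq_iq_i^T\preceq\theta^{14}I. \tag{12}$$

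We need two bounds on $T\Delta$. For the first, write

$$T\Delta=\hat T(p'-p)+\mathcal E\tilde p-\hat Tp_o+O(\theta^{-11}).$$

The vector $q_t$ is supported on the old $S$ and $O(\theta^{52})$ further indices, so $q_t/\|q_t\|\in\mathcal V$. The first term is then controlled by (9). The second is controlled because the correction is not large. The columns of $\hat T$ outside $S$ have never been updated, so Proposition 3.2(ii) gives $(\hat Tp_o)_{S\cap U}=O(\theta^{-11})$. Since $\|q_t\|\le\theta^7$,

$$q_t^TT\Delta=O(\theta^{-3}). \tag{13}$$

For the second bound, the equations imposed for $E_1$, together with (8), give

$$\|A\Delta\|^2=\Delta^TA\Delta\le K^{-7}+O(\theta)\|A\Delta\|.$$

Since $\Lambda^TA\Lambda\preceq\Sigma$, it follows that

$$\sum_i(q_i^TT\Delta)^2\le\|A\Delta\|^2=O(\theta^2). \tag{14}$$

Now restrict all vectors to $S^\infty\cap U$. Let $\mathcal M$ be spanned by the $Te_j$ for $j$ in the final $E_2$, and by the left singular vectors of the $S^\infty$ block of $N$ whose singular values exceed $\theta^{-14}$. By thinness, $\dim\mathcal M\lesssim a\theta^{-7}$. Equations (6) and (10) give

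$$T\Delta=\Sigma x_t+y_t+O(\theta^{-10}),\qquad y_t\in\mathcal M,\quad\|y_t\|\le K^2.$$

From (12)–(14) we obtain

$$|q_t^Ty_t|\ge\theta^{-2}/4,\qquad\sum_{i>t}(q_i^Ty_t)^2=O(\theta^2).$$

Let $\bar q_i$ be the projection of $q_i$ onto $\mathcal M$, and define $W_t=K^{-4}I+\sum_{i>t}\bar q_i\bar q_i^T$ on $\mathcal M$. Then $y_t^TW_ty_t=O(\theta^2)$, so

$$\frac{\det W_{t-1}}{\det W_t}=1+\bar q_t^TW_t^{-1}\bar q_t\ge1+\frac{(q_t^Ty_t)^2}{y_t^TW_ty_t}\ge1+\frac1{C\theta^6}.$$

Since $\log(\det W_0/\det W_k)\lesssim\dim\mathcal M$, we conclude that $k\lesssim a/\theta$.

*The output.* Every remaining iteration records a point, which completes the count of iterations. The recorded residuals have norm at most $\theta^{-2}$, and their pairwise inner products are at most $K^{-9}$ in modulus. Their sum therefore has squared norm $O(a\theta^{-5})$.

Once a coordinate of the sum exceeds $\theta^{-2}$, it changes by at most $K^{-9}$ with each later residual. Hence this happens for $O(a/\theta)$ coordinates, and none exceeds $3\theta^{-2}$. Dividing by $a/\theta$ gives the first two bounds in (7). The third comes from the first imposed equation, and the bound on $G$ from convexity. ∎

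PROPOSITION 3.4. *If $\Theta\le K$, then with probability at least $1-n^{-5}$ a round finds $z(1)$ to within $n^{-10}$.*

*Proof.* Consider first one pass of A3, assuming the conclusions of Proposition 3.2 and $\|\chi(z)-\chi(z^*)\|\le\sigma$. By Lemma 3.2, the projection in A3(a) preserves this inequality.

The sets $F$ of different generations are disjoint. In at least half of the generations, $F$ therefore carries at most a fraction $2/J$ of the $\ell_1$ part of $u^*$ in Lemma 3.3. We have $\psi_b(t)\le t^2/(2b)$, and $\psi_b(t)\lesssim|t|$ for $|t|\le K$. For these generations, Lemma 3.3 gives

$$\sum_j\psi_b(m_ju_j^*)\lesssim\theta^{58}\theta^{51}a\theta^{-109}+a+\theta^{29}(a/J+a/P)\lesssim a.$$

By (5), $u^*$ satisfies every imposed equation. So Procedure B cannot fail for such a generation if $\ell\ge G(u^*)$. Also $|G(u^*)|\le K^4$. With probability at least $1-n^{-19}$, the bisection thus ends with $G(\bar u)\le G(u^*)+2/\theta$.

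The vector $\bar u-u^*-D^{-1}\bar r$ lies in $\ker A$. Let $z^+$ be the new value of $z$. By (5) and Lemma 3.1,

$$\sigma^{-2}\|\chi(z^+)-\chi(z^*)\|^2\lesssim G(\bar u)-G(u^*)-(g-\nu^*)^TD^{-1}\bar r.$$

Because $\theta^{14}\|\nu_H^*\|_1\lesssim a$, the vector $D^{-1}\nu^*$ also has the decomposition of Lemma 3.3. By (7), the right side is $\lesssim1/\theta$. So the distance to $\chi(z^*)$ is now at most $\sigma/2$.

Proposition 3.1(iii) justifies the initial $\sigma$ in each continuation step. Proposition 3.1(i) justifies the initial point $z=0$.

It remains to justify the reuse of the sketches. Imagine that every execution of A1 rounds the exact vector $z^0$. These vectors are determined by the data of the round, so Proposition 3.2 applies to each of the $O(P\log n)$ steps. In one step, the probability that an error of $n^{-10}$ can alter the rounding is $O(n^{-9})$. Outside these events, induction shows that the actual run uses the same vectors $\hat z$ as the imagined one. A union bound completes the proof. ∎

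## 4. ARITHMETIC COMPLEXITY

Procedure B is stated in dimension $n$. Even combining its stored vectors directly would cost more than we have saved, so it must be implemented with care. All exponents in $K^{O(1)}$ below are absolute.

PROPOSITION 4.1. *For a generation satisfying Proposition 3.2, and under the hypotheses of Lemma 3.3, Procedure B can be carried out with $\lesssim a/\theta$ solves and $\lesssim na/\theta+K^{O(1)}$ other operations.*

*Proof.* Call a vector *sparse* if it has $K^{O(1)}$ nonzero entries. Call it *compact* if it is given as $\xi+A_0\xi'$ plus a combination of the four vectors $u^0,g,A_0u^0,A_0g$, where $\xi$ and $\xi'$ are sparse. Compact vectors can be combined in $K^{O(1)}$ operations. One of them can be written out with one solve and $O(n)$ operations.

Let $\bar D$ be a positive diagonal matrix that differs from $I$ in $K^{O(1)}$ places, and let $\bar Dr$ be the projection of $\bar Du$ onto $(\bar DL)^\perp$. Then $u-r\in L$ and $\bar D^2r\in L^\perp$, so

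$$r=A_0u-(I-A_0)(\bar D^2-I)r.$$

The sparse vector $(\bar D^2-I)r$ can be read from the result of the solve. Hence $A$, $R$, $T$, and their transposes take compact vectors to compact vectors, at the price of $O(1)$ solves.

We write out $u^0$, $g$, each $w$, each imposed vector, and each product with $T$. With each we store its image under $A_0$, its inner products with the four fixed vectors, and the indices of its entries of modulus above $\tau=K^{-C}$. These vectors have norm $K^{O(1)}$, so there are $K^{O(1)}$ such indices. The inner product of two stored vectors now takes $K^{O(1)}$ operations: expand one in its compact form and look up entries of the other.

*Minimization.* Consider minimizing $\Phi$, or $\mathcal L(\cdot,\cdot\,;v)$ for a sparse $v\in\mathcal V$. The vector $\hat T^Tv$ is sparse. Indeed, the original model has sparse rows, and the updates change only columns in $S$. Let $\Omega$ contain

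* the sets $B,H,Z,F,S$ and the support of $\hat T^Tv$;
* the $\lesssim K$ indices with $|z_j|>\delta/2$;
* all stored indices of entries above $\tau$.

Then $|\Omega|=K^{O(1)}$.

For $j\notin\Omega$, minimize first over $p_j$. The optimality condition for $u_j$ then sets a sum of nondecreasing functions equal to a combination of $g_j$ and the entries $h_j$ of the imposed vectors, with coefficients at most $K^{10}$ in modulus. One of these functions is $\psi_b'(u_j)$, and each of them vanishes at $0$ or at $w_j$. Hence $|u_j|\le K^{12}\tau$, and $p_j=0$.

In this range the terms $\psi_b(u_j)$ and the summands of $G$ are exactly quadratic, with second derivatives independent of $j$. So $u_{\Omega^c}$ is a combination of stored vectors restricted to $\Omega^c$, with coefficients at most $K^{10}$. Conversely, every such combination lies in the quadratic range. The objective can then be evaluated from the stored inner products and the entries in $\Omega$.

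The objective is strongly convex with modulus $K^{-O(1)}$, so its minimizer has norm $K^{O(1)}$. We are left with a convex function of $K^{O(1)}$ variables, on a box whose size and Lipschitz constant are $K^{O(1)}$. The projected subgradient method minimizes it to within $1/10$ in $K^{O(1)}$ operations. The result consists of a compact $u$ and a sparse $p$, and no solve is used.

*The saddle point.* In B2, use projected online gradient ascent on $v$, starting at $0$, against these approximate best responses [19]. The gradient is $\theta^{11}(T(w-u^0)+\hat Tp)$.

Unwinding the updates writes $\hat Tp$ as the original model applied to a sparse vector, plus a combination of the stored products of $T$ with unit update directions. The coefficients of this combination are at most $\|p\|$. The original model has sparse columns. So we can compute the gradient entrywise to any prescribed accuracy $K^{-O(1)}$, by choosing $\tau$ small enough, and can then drop its entries below that accuracy. Since $\mathcal V$ has $\ell_1$ diameter at most $K$, this changes the payoffs negligibly.

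Each truncated gradient has $K^{O(1)}$ nonzero entries, because its norm is $K^{O(1)}$. Projection onto $\mathcal V$ is a soft thresholding followed by a scaling, and does not enlarge supports. After $K^{O(1)}$ steps the average regret is below $1/10$, and the averaged iterates have gap at most 1.

Each iteration adds $K^{O(1)}$ indices to the supports of the compact representations, and there are fewer than $K$ iterations. So the supports remain of size $K^{O(1)}$. Only $O(1)$ vectors are written out for each iteration, imposition, or update. Proposition 3.3 now gives the stated bounds. ∎

We fix $c_0$ so small that every quantity bounded above by $K^{O(1)}$ is at most $n$, and put $c=c_0/2$. An execution of Step 2 that exceeds the cost bound proved below is abandoned and started again.

THEOREM 4.1. *There is an absolute constant $c>0$ with the following property. Under assumptions (i) and (ii), and for $0<\epsilon\le n\mu$, the algorithm finds a positive pair that satisfies the linear constraints of (2) and has $x^Ty<\epsilon$. In expectation it uses*

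$$O\big(n^{1/2-c}\log(2n\mu/\epsilon)\big)\ \text{solves and}\ O\big(n^{3/2-c}\log(2n\mu/\epsilon)\big)\ \text{other operations.}$$

*Proof.* In Step 1, put $v=\sqrt{xy/\mu^+}$. Then $v\ge0.8e$ and $\|v-e\|\le\|v^2-e\|\le\sqrt K/2$. The differences between the current pair and the new central point are orthogonal, which gives

$$2\sum_jv_j\kappa(z_j^c)=\|v-e\|^2.$$

Thus $\Theta\le K$. By Propositions 3.1 and 3.4, each successful round replaces $\Theta$ by at most $\Theta/3+n^{-5}$. With probability at least $1/2$, Step 2 therefore ends with $\Theta\le1/100$.

Let $(t,-t)$ be the pair found in Step 3, in the new variables. Since $t-x^c\in L$ and $-t-y^c\in L^\perp$, we have $\|t-x^c\|\le\|x^c+y^c\|\le\Theta$. Hence $\|t\|\le1/8$. The pair is positive and has $xy=\mu^+(e-t^2)$, so it is accepted.

We now count the cost of a round. Its sketches take

$$O(J\theta^{147}\cdot a\theta^{197})=O(a\theta^{373})\le\sqrt K/\theta$$

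solves. Each of its $O(P\log n)$ continuation steps takes $\lesssim a/\theta$ solves, by Lemma 3.2 and Proposition 4.1.

In A2(a) there are $O(|H|\theta^{120})$ near indices, and $X$ vanishes on the others. So A2(b) takes $K^{O(1)}$ operations. All other work outside Procedure B consists of $\lesssim n$ operations per solve. A round thus costs $\lesssim\sqrt K/\theta$ solves and $\lesssim n\sqrt K/\theta$ other operations.

Finally, $O(\sqrt{n/K}\log(2n\mu/\epsilon))$ accepted steps suffice, and each needs at most two attempts in expectation. ∎

THEOREM 4.2. *Let $M$ be positive semidefinite, and let an $n\times n$ matrix $M_1$ with $M_1^TM_1=M+M^T$ be given. Suppose that a positive pair with $y=Mx+q$ and $\|xy-\mu e\|\le\mu/6$ is known. Under assumption (ii), a positive pair with $y=Mx+q$ and $x^Ty<\epsilon$ can be found within the expected bounds of Theorem 4.1. Here a solve consists of one system with a matrix $D_1+M^TD_2M+M_1^TD_3M_1$, where the $D_i$ are positive diagonal, and $O(1)$ products with $M$, $M_1$, and their transposes.*

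*Proof.* We first allow in (2) a set $Q$ of indices at which the sign and complementarity conditions are replaced by $x_j+y_j=0$. For $j\in Q$, use the variables $(x_j-d_j)/\sqrt{\mu^+}$ and $(y_j+d_j)/\sqrt{\mu^+}$. Start with $d_j=x_j$, and add $\sqrt{\mu^+}z_j(1)$ to it after each round. On $Q$, take

$$f(t)=(1+\delta)t,\qquad\chi(t)=t,\qquad\hat z_j=0,\qquad x_j^c=-y_j^c=z_j^c,$$

and let $j$ contribute $(z_j^c)^2$ to $\Theta$. Thus $\omega$ is quadratic on $Q$. The proofs change in four places.

(a) In Proposition 3.1, the coordinate inequality becomes

$$-(x-x^c)(y-y^c)\ge(z-z^c)^2+\delta(z^2-(z^c)^2).$$

It gives the same conclusions, together with $\|z_Q\|^2\lesssim\alpha K$. In (iii), the weights on $Q$ are constant and both quotients have modulus $|z_j|$.

(b) In the sign test, take $\xi_Q^0=\eta_Q^0=0$ and maintain $\xi_Q+\eta_Q=0$. Outside $Q$, the Newton directions have a nonnegative inner product, which suffices for the same error bound. The first orthogonality identity in Lemma 3.2 also yields $\|\xi_Q\|^2\lesssim K$. So all inner products over $Q$ in that proof are $\lesssim K$.

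(c) Tested indices in $Q$ are declared negative, and are omitted from (4) and from the constraints defining $\mathcal W$. Lemma 3.3 remains true because $|f(z_j^*)-f(z_j)|\le2|\chi(z_j^*)-\chi(z_j)|$ on $Q$.

(d) In the proof of Theorem 4.1, the term $\|z_Q^c\|^2$ is added to the left side of the first identity, whose other terms range over the complement of $Q$.

Now take $L=\{(p,Mp,M_1p):p\in R^n\}$, and let $Q$ be the third block. The resulting problem is the optimality system for minimizing $q^Tx+\|M_1x\|^2/2=x^Ty$ subject to $y=Mx+q$ and $(x,y)\ge0$. The primal vector $(x,y,M_1x)$ and the dual vector $(y,x,-M_1x)\in(q,0,0)+L^\perp$ form a starting point in $\mathcal S(\mu)$. The optimal value is zero, since (1) is strictly feasible and hence solvable [12]. So the final duality gap bounds $x^Ty$. A projection onto $DL$ is a solve of the stated form. ∎

The methods of [6, 7, 12] reduce the gap by a factor $1-C_1/\sqrt n$ per linear system, with successively larger constants $C_1$. For (2), the present method achieves on average a factor $1-\Omega(n^{c-1/2})$ per system and per $n$ other operations.

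## 5. CONCLUSIONS

For linear programs, a predictor based on earlier solves lowers the exponent in the classical bound without adding to the order of work per system. If a solve costs $\mathcal T\ge n$ operations, one digit of accuracy costs $O(n^{1/2-c}\mathcal T)$ in expectation. The gain matters when the rank is proportional to $n$ and solves are fast. It does not improve on [9] for unstructured dense matrices, or on [13] for small rank.

The constant $c$ is extremely small, and we have made no attempt to optimize it. The algorithm is not proposed for practical use. The analysis assumes exact real arithmetic and exact solves, and it gives no bound on bit complexity or parallel time. It would be of interest to treat inexact solves, and to determine the best possible exponent.

## REFERENCES

1. C. G. Broyden, A class of methods for solving nonlinear simultaneous equations, *Math. Comp.* 19:577–593 (1965).
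2. M. Charikar, K. Chen, and M. Farach-Colton, Finding frequent items in data streams, *Theoret. Comput. Sci.* 312:3–15 (2004).
3. M. B. Cohen, Y. T. Lee, and Z. Song, Solving linear programs in the current matrix multiplication time, *J. ACM* 68(1) (2021).
4. G. Cormode and S. Muthukrishnan, Combinatorial algorithms for compressed sensing, in *Proceedings of SIROCCO*, 2006.
5. A. Deza, E. Nematollahi, and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Programming* 113:1–14 (2008).
6. J. Ding, A continuation algorithm for a class of linear complementarity problems using an extrapolation technique, *Linear Algebra Appl.* 186 (1993).
7. J. Ding and T. Y. Li, A polynomial-time predictor-corrector algorithm for a class of linear complementarity problems, *SIAM J. Optim.* 1:83–92 (1991).
8. B. Jansen, C. Roos, T. Terlaky, and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming, *Ann. Oper. Res.* 62:197–231 (1996).
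9. S. Jiang, R. Kyng, and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403, 2026.
10. I. Karmarkar, L. O'Carroll, and A. Sidford, Solving zero-sum games with fewer matrix-vector products, arXiv:2509.04426, 2025.
11. I. Karmarkar, L. O'Carroll, and A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347, 2026.
12. M. Kojima, S. Mizuno, and A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, *Math. Programming* 44:1–26 (1989).
13. Y. T. Lee and A. Sidford, Path finding methods for linear programming, in *Proceedings of FOCS*, 2014.
14. A. Mądry, Navigating central path with electrical flows: From flows to matchings, and back, in *Proceedings of FOCS*, 2013.
15. R. D. C. Monteiro, I. Adler, and M. G. C. Resende, A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension, *Math. Oper. Res.* 15:191–214 (1990).
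16. M. Mut and T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes, Optimization Online, 2014.
17. J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Programming* 40 (1988).
18. A. Vladu, Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices, in *Proceedings of STOC*, 2025.
19. M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, in *Proceedings of ICML*, 2003.
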